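# Staircasing and saturation in TGV-based decompression and zooming of color gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower error bounds are derived for the function space model of Bredies and Holler, which selects an image of minimal Total Generalized Variation (TGV) among those matching given transform data. The bounds concern smooth color images that vary in one coordinate direction and satisfy a non-degeneracy condition. The image $(\cos x,\sin x,0)$ qualifies for every order $k$ and all weights. For fixed weights and JPEG 2000 wavelets quantized with a uniform step $\delta$, every solution has $L^1$ error of exact order $\delta^{1/2}$, while the standard decoder achieves $O(\delta^{2/3})$ or better. For zooming from pixels of size $h$ with a symmetric, compactly supported scaling function, every solution has $L^1$ error of exact order $h$. The cause is staircasing, forced by the coupling of the channels. For weights tied to a length $\lambda\le1$, the worst zooming error over color images with $k$th derivatives bounded in $L^1$ has exact order $h(h+\lambda)^{k-1}$. For uniformly quantized JPEG data, at least one solution is asymptotically worse than standard decoding.

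**Mathematics subject classification:** 94A08, 49K30, 41A40, 42C40

**Keywords:** Total Generalized Variation, staircasing, saturation, JPEG, JPEG 2000, variational zooming.

## 1 Introduction

This paper asks how accurately the model of Bredies and Holler [3] can reconstruct smooth images. The model reads

$$\min_{u\in L^2(\Omega,\mathbb R^m)}\mathrm{TGV}^k_\alpha(u)+\mathcal I_{U_D}(u),\qquad U_D=\{u\mid (u,a_n)\in J_n\text{ for all }n\},\tag{1}$$

where the intervals $J_n$ record what is known about the coefficients of the source image. Existence and optimality conditions are proved in [3] for every order $k$. Orders $k\ge2$ are used to avoid the staircasing of total variation (TV). One would therefore hope to complete the theory by error estimates that improve with $k$ and with the smoothness of the source. We show that, for fixed weights and wavelet data, no such estimates exist.

Our sources are smooth images $f(x)$ on the unit square such that $f^{(k)}$ and $f^{(k+1)}$ are linearly independent somewhere in a boundary strip determined by $\alpha$. Among analytic $f$, this excludes only those that take values in a line after subtraction of a polynomial of degree less than $k$. For such sources and fixed weights, we prove the following.

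- **JPEG 2000**, with one tile and uniform step $\delta$. Every solution has $L^1$ error of order $\delta^{1/2}$, the rate that already holds for arbitrary sources of bounded variation. The standard decoder has $L^2$ error $O(\delta^{2/3})$ for the 5/3 wavelet and $O(\delta^{3/4})$ for the 9/7 wavelet (Theorem 4.2).
- **Zooming**, with a symmetric, compactly supported scaling function. Every solution has $L^1$ error of order $h$, the order of pixel replication (Theorem 4.3).
- **JPEG**, with uniform step $\delta$ and no subsampling. At least one solution has $L^2$ error at least $c\delta^{2/3}$, against $O(\delta^{3/4})$ for the standard decoder (Theorem 4.1).

In the first two cases, the vertical mean of every solution is, up to a polynomial, constant on many short intervals whose total length stays bounded below. Theorem 4.4 determines how fast geometrically scaled weights must shrink for zooming to regain order $k$.

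The mechanism is as follows. Where the first order term of TGV is active, the dual variable must have unit length and point in the direction in which the color changes. For a curved color path, it has to turn. Its derivative, however, lies locally in a refinable space, and we prove that such a function cannot turn while keeping unit length. So it leaves the unit sphere again and again, and each excursion produces a flat step.

Several earlier results are related. Jalalzai [11] proves that TV denoising creates flat regions at extrema. Papafitsoros and Valkonen [13] show that second order TGV reduces to TV, up to an affine correction, when $\alpha_0/\alpha_1$ is large. They also show that scalar one-dimensional denoising has no jumps when $\alpha_0$ is small. Our results hold for all weights. The closest structural work is that of Iglesias and Walter [10]. For scalar signals and $k=2$, they show that kinks near the boundary are not extremal, and they obtain a piecewise affine solution for finite-dimensional data from the representer theorems [1, 2]. See [4] for vectorial TV. Representer theorems describe some solutions, whereas Theorems 4.2 and 4.3 bound the error of all of them.

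The upper rate $\delta^{1/2}$ is essentially known. It comes from the interpolation inequality of [6], which del Álamo, Li and Munk [9] apply to TV minimization under coefficient constraints. Their lower bound is a minimax bound over a ball in BV and applies to every method. Here the same rate is forced on a single smooth image, on which the standard decoder does better. We know of no earlier bound of this kind.

Section 2 provides the tools, including the rigidity property of refinable spaces. Section 3 describes the solutions of (1), and Section 4 treats the applications.

## 2 Functional-analytic background

Throughout, $\Omega=(0,1)^2$. Unless stated otherwise, constants $c,C>0$ may depend on $k,\alpha,m$, the basis and the source, but not on $h$, $\delta$ or the choice of solution. We normalize $\alpha_{k-1}=1$, which does not change the solutions of (1).

### 2.1 The TGV functional

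We use [3, Propositions 2.7–2.9]. The functional $\mathrm{TGV}^k_\alpha$ is a seminorm, lower semicontinuous in $L^1$, and

$$\mathrm{TGV}^k_\alpha(u)=\min_{u_0=u,\ u_k=0}\ \sum_{i=1}^k\alpha_{k-i}\|\mathcal Eu_{i-1}-u_i\|_{\mathcal M}.\tag{2}$$

Here $u_i$ is an $m$-tuple of symmetric $i$-tensor fields and $\mathcal E$ is the symmetrized derivative. The pointwise norm is Euclidean over all entries and all channels. If $\Pi$ is the orthogonal projection onto the polynomials of degree less than $k$, then on any fixed square

$$\mathrm{TV}(u)\le C\big(\|u\|_1+\mathrm{TGV}^k_\alpha(u)\big),\qquad\|u-\Pi u\|_2\le C\,\mathrm{TGV}^k_\alpha(u).\tag{3}$$

A function $w:(0,1)\to\mathbb R^m$ is called a *profile* and is identified with the image $(x,y)\mapsto w(x)$. The vertical mean of an image is the profile $Mu=\int_0^1u(\cdot,y)\,dy$. Let $T(w)$ be the one-dimensional version of (2), with $w_i\in\mathrm{BV}((0,1),\mathbb R^m)$ and $D$ in place of $\mathcal E$.

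**Proposition 2.1.** *We have $T(Mu)\le\mathrm{TGV}^k_\alpha(u)$. For profiles $w\in\mathrm{BV}$, we have $T(w)=\mathrm{TGV}^k_\alpha(w)$, and the minimum defining $T(w)$ is attained.*

*Proof.* Given optimal fields $u_i$ in (2), let $w_i$ be the vertical mean of $u_i(e_1,\dots,e_1)$. Then $Dw_{i-1}-w_i$ is the marginal of the $(e_1,\dots,e_1)$ entry of $\mathcal Eu_{i-1}-u_i$, so its norm is no larger. Conversely, the fields $w_i\,e_1^{\otimes i}$ have the same cost as the $w_i$. ∎

### 2.2 Refinable spaces

We consider scaling functions with the following properties.

**(Z)** $\phi\in L^2(\mathbb R)$ is supported in $[-R,R]$ with $R\in\mathbb N$ and is symmetric about $0$ or $1/2$. It is a finite linear combination of the functions $\phi(2\cdot-a)$, $a\in\mathbb Z$, and $\sum_a\phi(\cdot-a)=1$.

This covers B-splines, including the Haar function, and both scaling functions of the 5/3 and 9/7 systems. Let $V_j$, $j\ge0$, be the space of all locally finite sums $\sum_ac_a\phi(2^j\cdot-a)$, so that $V_j\subset V_{j+1}$.

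A bar denotes the extension that is even and 2-periodic in each variable. For compactly supported $g\in L^2(\mathbb R)$,

$$\int_{\mathbb R}\bar wg=\int_0^1wg^{\mathrm f},\qquad g^{\mathrm f}(x)=\sum_n\big(g(2n+x)+g(2n-x)\big).$$

If $g\in V_j$, then $g^{\mathrm f}\in V_j$. The partition of unity gives

$$\frac1{2^{j+1}}\sum_{b=0}^{2^{j+1}-1}2^j\iint\bar u(x,y)\,g(x)\,\phi(2^jy-b)\,dx\,dy=\int\overline{Mu}\,g.\tag{4}$$

Let $W$ be the space of all primitives of elements of $V_0$, restricted to $[0,1]$. It is finite-dimensional and contains the constants. By refinability, it is invariant under $z\mapsto z(\cdot/2)$ and $z\mapsto z((\cdot+1)/2)$. These two operators are classical in the study of refinable functions [8].

**Proposition 2.2.** *Let (Z) hold. There is $\theta>0$, depending only on $\phi$, such that every $z\in W^m$ with $|z|\le1$ either is a constant unit vector or satisfies $|z|<1$ on an interval of length $\theta$.*

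*Proof.* Let $Q\supset W$ be the span of all products of two elements of $W$. It is finite-dimensional, so its unit sphere in the supremum norm is equicontinuous. Hence there is $\theta>0$ such that each nonzero element of $Q$ has no zero on some interval of length $\theta$. Since $1-|z|^2\in Q$, it remains to show that $|z|\equiv1$ forces $z$ to be constant.

The subspaces $\{q\in Q\mid q=0\text{ on }[0,t]\}$ increase as $t$ decreases, and so they stabilize. Thus there is $t_0\in(0,1]$ such that every $q\in Q$ vanishing near $0$ vanishes on $[0,t_0]$.

It follows that $Sg=g(\cdot/2)$ is injective on $W|_{[0,t_0]}$, hence bijective. Put $z_n=S^{-n}z$ componentwise, so that $z_n(2^{-n}t)=z(t)$ for $t\in[0,t_0]$. Then $1-|z_n|^2$ vanishes near $0$, and therefore on all of $[0,t_0]$. The $z_n$ are thus bounded in a finite-dimensional space, and so equicontinuous. Consequently

$$|z(t)-z(0)|=|z_n(2^{-n}t)-z_n(0)|\to0\qquad(0\le t\le t_0).$$

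By the invariance of $W$, the same argument applies on every dyadic subinterval. Hence $\{z'\ne0\}$ has relative measure at most $1-t_0$ in each of them. By Lebesgue's density theorem it is a null set. As $z$ is absolutely continuous, it is constant. ∎

## 3 The reconstruction model for color gradients

### 3.1 Problem statement

The source is a profile $f\in C^\infty([0,1],\mathbb R^m)$. Each application will satisfy the following assumption.

**(S)** The sequence $(a_n)$ is finite or weakly null in $L^2(\Omega,\mathbb R^m)$. The $J_n$ are compact intervals, and all but finitely many contain a fixed neighborhood of $0$. Moreover, $f\in U_D$ and $MU_D\subset U_D$.

Since no interval is half-bounded, (1) has a solution by [3, Proposition 3.1 and Remark 3.2]. If $u$ is a solution, so is $Mu$ by Proposition 2.1. Also,

$$\|Mu-f\|_p\le\|u-f\|_p,\qquad\mathrm{TV}(Mu-f)\le\mathrm{TV}(u-f).$$

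Lower bounds for all solutions therefore follow from lower bounds for all solutions that are profiles.

Define the length

$$\ell=\min\big(\{1\}\cup\{\alpha_{k-i}^{1/(i-1)}\mid2\le i\le k\}\big).$$

Our non-degeneracy condition is:

**(N)** $f^{(k)}$ and $f^{(k+1)}$ are linearly independent at some point of $(0,\ell)$.

Under (N), we fix a compact interval $I\subset(0,\ell)$ of positive length on which these vectors are independent and $f^{(k)}\cdot e_0>0$ for some unit vector $e_0$.

**Remark 3.1.** If (N) fails, the direction of $f^{(k)}$ is locally constant on $(0,\ell)\cap\{f^{(k)}\neq0\}$. For analytic $f$, this means $f=P+se$ with a polynomial $P$ of degree less than $k$, a scalar function $s$ and a fixed vector $e$. Every other analytic profile satisfies (N) for all $\alpha$.

### 3.2 Optimality conditions

We need a pointwise, one-dimensional form of [3, Theorem 3.3]. For $m=1$ and $k=2$, compare [12] and [10, Theorem 3]. Call $n$ *active* at $w$ if $(w,a_n)$ is an endpoint of $J_n$.

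**Proposition 3.1.** *Let (S) hold and let the profile $w$ solve (1). Finitely many indices are active, and all other constraints hold in an $L^2$ neighborhood of $w$. There is a linear combination $\eta$ of the $Ma_n$ with $n$ active such that $(\eta,w)=T(w)$ and*

$$(\eta,\tilde w-w)\ge0\quad\text{for all profiles }\tilde w\in U_D\cap\mathrm{BV}.\tag{5}$$

*The function $z(x)=-\int_0^x\eta$ satisfies $|z|\le1$. There are a polynomial $P$ of degree less than $k$ with $P(0)=0$ and a measure $\rho\ge0$ of mass at most $T(w)$ such that*

$$Dw=P'\,dx+z\rho\quad\text{on }(0,\ell),\qquad|z|=1\text{ on }\operatorname{supp}\rho.\tag{6}$$

*Proof.* The first assertion holds because $(a_n)$ is bounded and $(w,a_n)\to0$. By convexity, $w$ minimizes $T$ under the active constraints alone. Since $T$ is continuous on BV, the sum rule yields $\eta\in\partial T(w)$ satisfying (5) for every $\tilde w$ that obeys these constraints. In particular, $\eta$ vanishes on the common kernel of the active functionals and so lies in their span.

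By homogeneity, $(\eta,w)=T(w)$ and $(\eta,\cdot)\le T$. Thus $\eta$ annihilates the polynomials of degree less than $k$. Put $z_0=\eta$ and $z_i(x)=-\int_0^xz_{i-1}$. Then $z_1=z$, and $z_1,\dots,z_k$ vanish at $0$ and $1$. For any $w_0,\dots,w_{k-1}\in\mathrm{BV}$ and $w_k=0$, integration by parts gives

$$(\eta,w_0)=\sum_{i=1}^k\int z_i\cdot d\mu_i,\qquad\mu_i=Dw_{i-1}-w_i.$$

Choose the $w_i$ so that one $\mu_i$ is a vector-valued Dirac mass and the others vanish. This shows $|z_i|\le\alpha_{k-i}$.

For an optimal decomposition of $w$, the equality $(\eta,w)=T(w)$ now forces $\mu_i=z_i|\mu_i|/\alpha_{k-i}$, with $|z_i|=\alpha_{k-i}$ on the support of $\mu_i$. But for $i\ge2$ and $x<\ell$ we have $|z_i(x)|\le x^{i-1}<\alpha_{k-i}$. Hence $\mu_2,\dots,\mu_k$ vanish on $(0,\ell)$, and $w_1=P'$ there for a polynomial $P$ as stated. Take $\rho=|\mu_1|$. ∎

### 3.3 Steps and error bounds

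A *step* of $w$ is an open interval on which $w-P$ is constant. A dyadic interval $K$ of length $2^{-L}$ is *resolved* if $\eta$ agrees on $K$ with an element of $V_L^m$. Rescaling $K$ to $[0,1]$, we obtain the following from Proposition 2.2 and (6).

**Corollary 3.1.** *Let (Z) hold in the setting of Proposition 3.1. If $K\subset(0,\ell)$ is resolved, then either $z$ is a constant unit vector on $K$ or $K$ contains a step of length $\theta|K|$.*

Steps cause an error that is uniform in $P$.

**Proposition 3.2.** *Let $f^{(k)}\cdot e_0>0$ on a compact interval $I$, and let $\sigma>0$. There are $c,s_0>0$, depending only on $k,\sigma,e_0$ and $f|_I$, with the following property. Suppose that $P$ has degree less than $k$ and that $w-P$ is constant on each of a family of disjoint open intervals in $I$, of common length $s\le s_0$ and total length at least $\sigma$. Then*

$$\|w-f\|_{L^1(I)}\ge cs,\qquad|D(w-f)|(I)\ge c.$$

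*Proof.* Put $g=(f-P)\cdot e_0$, so that $g^{(k)}\ge c_0>0$ on $I$, and let $B=\{x\in I\mid|g'(x)|<\varepsilon\}$. For $k=1$, this set is empty if $\varepsilon\le c_0$. For $k\ge2$, it has at most $2k$ components by Rolle's theorem. On a component of length $d$, a difference of $g'$ of order $k-1$ and increment $d/k$ gives

$$c_0(d/k)^{k-1}\le2^{k-1}\varepsilon.$$

We may therefore fix $\varepsilon$, independently of $P$, such that $|B|\le\sigma/4$.

For small $s_0$, the intervals meeting $B$ have total length at most $\sigma/4+4ks\le\sigma/2$. On each of the others, $g$ is monotone with $|g'|\ge\varepsilon$. Its variation there is at least $\varepsilon s$, and its $L^1$ distance from the constants is at least $\varepsilon s^2/4$. Summation proves both claims. ∎

## 4 Application to data reconstruction

A *quantizer with step* $\delta\in(0,1]$ assigns to each $t\in\mathbb R$ a compact interval $J(t)\ni t$ of length at most $2\delta$, with $J(t)\supset[-\delta/2,\delta/2]$ whenever $|t|<\delta/2$. Rounding and dead zone quantization are examples. In decompression, $U_D$ is obtained by applying $J$ to every coefficient of every channel of the source.

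The *standard decoder* synthesizes an image $u_{\mathrm{std}}$ from values $q(t)\in J(t)$, with $q(t)=0$ for $|t|<\delta/2$. Thus

$$|q(t)-t|\le4\min(\delta,|t|).\tag{7}$$

### 4.1 JPEG decompression

Divide $\Omega$ into $B\times B$ equal blocks and use the orthonormal block cosine system of [3, Section 4.2.1], rescaled to $\Omega$ and without subsampling. A coefficient of $Mu$ with nonzero vertical frequency vanishes. Every other coefficient is the mean of the corresponding coefficients of $u$ over a column of blocks. Hence (S) holds for the source $f$.

The next proof combines the usual extreme point count [1] with a bound on the number of active constraints. It also applies to grayscale images.

**Theorem 4.1.** *Let $\ell'=\min(\ell,1/B)$, and suppose that $f^{(k)}$ does not vanish identically on $(0,\ell')$. For every solution $u$, the profile $Mu$ is, on $(0,\ell')$, a polynomial of degree less than $k$ plus finitely many jumps. For every $\delta\in(0,1]$, there is a solution $u$ with*

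$$\|u-f\|_2\ge c\,\delta^{2/3},\qquad\text{whereas}\qquad\|u_{\mathrm{std}}-f\|_2\le C\delta^{3/4}.$$

*Proof.* The coefficients of $f$ with horizontal frequency $n\geq1$ are $O(n^{-2})$. The last bound follows from (7) and Parseval's identity.

Apply Proposition 3.1 to $w=Mu$. On $[0,1/B]$, the function $z$ is the restriction of an entire function, and $z(0)=0$. So $|z|=1$ at only finitely many points $x_j$ of $(0,\ell')$, and $\rho=\sum_j\rho_j\delta_{x_j}$ on that interval. This proves the first claim.

For $t_j\ge0$ with $\sum t_j=\sum\rho_j$, put

$$w_t=w+\sum_j(t_j-\rho_j)\,z(x_j)\,\mathbf 1_{(x_j,1)}.$$

Keeping $w_1,\dots,w_{k-1}$ unchanged shows that $T(w_t)\le T(w)$. The $t$ with $w_t\in U_D$ form a nonempty compact convex set and give solutions.

Choose an extreme point $t$. Let $N$ be the number of its nonzero entries, and let $N_a$ be the number of constraints active at $w_t$. Then $N\le N_a+1$. Otherwise some nonzero variation of these entries would preserve their sum and all active coefficients, and small multiples of it of both signs would be admissible.

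Write $E=\|w_t-f\|_2$. At most $C\delta^{-1/2}$ coefficients of $f$ have modulus at least $\delta/4$. At every other active index, the coefficient of $w_t$ has modulus at least $\delta/2$ and so differs from that of $f$ by at least $\delta/4$. Hence

$$N+1\le C\delta^{-1/2}+16E^2\delta^{-2}.$$

Fix an interval in $(0,\ell')$ to which Proposition 3.2 applies. Divide it into $n_1(N+1)$ equal parts, with $n_1\ge2$ large and fixed. At least half of them are steps of $w_t$, so $E\ge c/(N+1)$. Therefore $c\le CE\delta^{-1/2}+16E^3\delta^{-2}$, which implies $E\ge c'\delta^{2/3}$. ∎

### 4.2 Color JPEG 2000 decompression

We make the following assumption on the wavelets.

**(W)** $\phi,\psi$ (analysis) and $\tilde\phi,\tilde\psi$ (synthesis) generate biorthogonal wavelet Riesz bases as in [7]. They are supported in $[-R,R]$, and $\phi$ satisfies (Z). The scaling functions are even and the wavelets are symmetric about $1/2$. The wavelet $\psi$ has $r\ge2$ vanishing moments and $\tilde\psi$ has at least two. Finally, $\tilde\phi',\tilde\psi'\in\mathrm{BV}(\mathbb R)$.

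This holds for the 5/3 system, where $r=2$ and $\tilde\phi$ is piecewise linear. It also holds for the 9/7 system, where $r=4$ and $\tilde\phi\in H^2$ [14].

We use one tile, a fixed coarsest level $j_0\ge0$, and no truncation of the bit stream. The coefficients of $u$ are the integrals of $\bar u$ against

$$2^jg_1(2^jx-a)\,g_2(2^jy-b),\qquad j\ge j_0,\quad a,b\in\mathbb Z,\quad g_1,g_2\in\{\phi,\psi\},$$

where $g_1=g_2=\phi$ is allowed only for $j=j_0$. Repeated functionals are listed once in (1). For a profile $w$, the coefficient is zero if $g_2=\psi$. Otherwise it equals $\int\bar w\,g_1(2^j\cdot-a)$, independently of $b$. Thus (4) gives (S).

Write $g_{j,a}=2^{j/2}g(2^j\cdot-a)$. We first record the upper bound, with a direct proof. It is a version of the estimates in [6, 9].

**Proposition 4.1.** *Let (W) hold. For any source $u^\dagger\in\mathrm{BV}(\Omega,\mathbb R^m)$ and any solution $u$, the error $v=u-u^\dagger$ satisfies $\mathrm{TV}(v)\le C$ and $\|v\|_1\le C\delta^{1/2}$. If $v$ is a profile, then*

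$$\sum|(v,\psi_{j,a})|^2\le C\delta,\tag{8}$$

*where the sum runs over $j\ge j_0$ and $2^{-j}[a-R,a+R]\subset(0,1)$.*

*Proof.* We have $\mathrm{TGV}^k_\alpha(v)\le2\,\mathrm{TGV}^k_\alpha(u^\dagger)$, and all coefficients of $v$ have modulus at most $2\delta$. By (3), $v-\Pi v$ is bounded in $L^2$, so the coefficients of $\Pi v$ are bounded. The supremum of their moduli is a norm on the range of $\Pi$. Hence $\|v\|_2\le C$, and (3) gives $\mathrm{TV}(v)\le C$.

At level $j$, there are $O(4^j)$ synthesis functions meeting $\Omega$, each of $L^1$ norm $O(2^{-j})$. By the Sobolev–Poincaré inequality, a wavelet coefficient is bounded by $C$ times the variation of $\bar v$ on the supporting square. These squares have bounded overlap. Thus

$$\|v\|_1\le C\delta+C\sum_j2^{-j}\min(4^j\delta,1)\le C\delta^{1/2}.$$

For a profile, put $\nu=|Dv|$ and $t_K=|K|\,\nu(K)$ for half-open dyadic intervals $K$. Then

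$$2^{-j/2}|(v,\psi_{j,a})|\le C\max_K\min(\delta,t_K),$$

with the maximum over the $2R$ intervals of length $2^{-j}$ in $2^{-j}[a-R,a+R)$. The sum in (8) is therefore at most

$$C\sum_K|K|^{-1}\min(\delta,t_K)^2=C\int\sum_{K\ni x}\min(\delta^2/t_K,\,t_K)\,d\nu(x).$$

The number $t_K$ at least doubles from an interval to its parent, so the inner sum is at most $4\delta$. ∎

For the lower bound, we must rule out long intervals on which $z$ is constant. We use a localized Bregman distance estimate, in the spirit of [5]. No source condition is required.

**Proposition 4.2.** *Let (W) hold, and let $w,z,P$ be as in Proposition 3.1. Put $g=f-P$. Let $I_1\subset\operatorname{int}I_2$ be compact intervals in $(0,\ell)$. Suppose that $|g'|\ge c_0>0$ on $I_2$ and that $\tau=g'/|g'|$ satisfies $\|\tau\|_{C^3(I_2)}\le C_0$. Then*

$$\int_{I_1}|z-\tau|^2\,dx\le C\delta,$$

*where $C$ may also depend on $I_1,I_2,c_0,C_0$.*

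*Proof.* Choose $\kappa\in C_c^\infty(\operatorname{int}I_2)$ with $0\le\kappa\le1$ and $\kappa=1$ on $I_1$. Put $\chi=\kappa^4$, so that $|\chi'|+|\chi''|\le C\sqrt\chi$. Write $v=w-f$, $\zeta=z-\tau$ and $X=\int\chi|\zeta|^2$.

By (6), $Dv=z\rho-\tau|g'|\,dx$ on $I_2$. Since $|z|\le1=|\tau|$, and $|z|=1$ on the support of $\rho$,

$$\zeta\cdot Dv=(1-z\cdot\tau)(\rho+|g'|\,dx)\ge\tfrac{c_0}2|\zeta|^2dx.$$

Consequently,

$$\tfrac{c_0}2X\le\int\chi\zeta\cdot dDv=-\int(\chi\zeta)'\cdot v.$$

Insert the wavelet expansion of $\bar v$, which converges locally in $L^2$. Let $\Lambda$ be the set of $(j,a)$ with $j\ge j_0$ and $2^{-j}[a-R,a+R]\subset I_2$, and put $v_{j,a}=(v,\psi_{j,a})\in\mathbb R^m$. Only a fixed finite number of other terms meet the support of $\chi$, and each contributes $O(\delta)$. Hence

$$\tfrac{c_0}2X\le C\delta+\sum_\Lambda v_{j,a}\cdot\int\chi\,\zeta\,\tilde\psi_{j,a}'.\tag{9}$$

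At level $j$ there are $O(2^j)$ terms, and $|v_{j,a}|\le C2^{j/2}\delta$. With $x_*=2^{-j}a$, Taylor's formula gives, on the support of $\tilde\psi_{j,a}$,

$$\chi(x)=\chi(x_*)+(x-x_*)\chi'(x)-\tfrac12(x-x_*)^2\chi''(x)+O(8^{-j}).$$

We estimate the resulting contributions to (9).

*The constant term* contributes

$$\chi(x_*)\,v_{j,a}\cdot\big[(\eta,\tilde\psi_{j,a})+(\tau',\tilde\psi_{j,a})\big].$$

By biorthogonality and symmetry, each coefficient of the profile $w-v_{j,a}\tilde\psi_{j,a}$ equals the corresponding coefficient of either $w$ or $f$. This profile is therefore feasible, and (5) gives $v_{j,a}\cdot(\eta,\tilde\psi_{j,a})\le0$. The two vanishing moments of $\tilde\psi$ give $|(\tau',\tilde\psi_{j,a})|\le C2^{-5j/2}$. The total contribution is at most $C\delta\sum_j2^{-j}$.

*The remainder* contributes at most $C\delta\sum_j2^{-j}$ as well, because $|\zeta|\le2$ and $\|\tilde\psi'_{j,a}\|_1\le C2^{j/2}$.

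*The two middle terms* contribute

$$\sum_\Lambda v_{j,a}\cdot\big[(\chi'\zeta,\gamma^{(1)}_{j,a})-2^{-j-1}(\chi''\zeta,\gamma^{(2)}_{j,a})\big],\qquad\gamma^{(i)}(t)=t^i\tilde\psi'(t).$$

Both $\gamma^{(i)}$ are compactly supported BV functions of mean zero. By (8), Proposition A.1 and the Cauchy–Schwarz inequality, this sum is at most

$$C\delta^{1/2}\big(\|\chi'\zeta\|_2+\|\chi''\zeta\|_2\big)\le C\delta^{1/2}X^{1/2}.$$

Altogether $X\le C\delta+C\delta^{1/2}X^{1/2}$, so $X\le C\delta$. ∎

**Theorem 4.2.** *Let (W) and (N) hold, with $k$ and $\alpha$ fixed. For all sufficiently small $\delta$ and every solution $u$, the profile $Mu$ has at least $c\delta^{-1/2}$ disjoint steps of length $c\delta^{1/2}$ in $I$. Moreover,*

$$c\,\delta^{1/2}\le\|u-f\|_1\le C\delta^{1/2},\qquad\mathrm{TV}(u-f)\ge c,$$

*whereas*

$$\|u_{\mathrm{std}}-f\|_2\le C\delta^{\min\{r/(r+1),\,3/4\}}.$$

*Proof.* We begin with the standard decoder. The extension $\bar f$ is Lipschitz, and piecewise smooth with breaks at the integers. At level $j$, the $O(2^j)$ wavelet coefficients near the vertical sides of $\Omega$ are $O(4^{-j})$. All others are $O(2^{-j(r+1)})$. By (7) and the upper Riesz bound,

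$$\|u_{\mathrm{std}}-f\|_2^2\le C\delta^2+C\sum_j\Big[4^j\min(\delta,2^{-j(r+1)})^2+2^j\min(\delta,4^{-j})^2\Big]\le C\big(\delta^{2r/(r+1)}+\delta^{3/2}\big).$$

By Propositions 3.2 and 4.1, it remains to find the steps of $w=Mu$. It suffices to show that every sequence of solutions with $\delta\to0$ has a subsequence along which the claim holds with some $c>0$.

*Step 1: The direction $\tau$ turns.* By (6), $\|P'\|_{L^1(0,\ell)}\le\mathrm{TV}(w)+T(w)\le C$. We may thus assume $P\to P_\infty$.

The derivative of $f-P_\infty$ is nonzero on some subinterval of $I$. Its direction cannot be constant there, since $f^{(k)}$ and $f^{(k+1)}$ would then be parallel. Hence there are a compact interval $I_2\subset I$, a unit vector $e$ and $c_0>0$ such that, for small $\delta$,

$$|g'|\ge c_0,\qquad\tau'\cdot e\ge c_0\qquad\text{on }I_2,$$

with $\tau$ bounded in $C^3(I_2)$. Let $I_1$ be the middle half of $I_2$.

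Let $A\ge1\ge\varepsilon>0$ be constants to be fixed below. Choose powers of two $H$ and $h=2^{-L}$ with

$$A\delta^{1/2}\le H<2A\delta^{1/2},\qquad\tfrac12\varepsilon\delta^{1/2}<h\le\varepsilon\delta^{1/2}.$$

For small $\delta$, the interval $I_1$ contains at least $|I_1|(4A)^{-1}\delta^{-1/2}$ dyadic intervals of length $H$. Call these *groups*, and call their dyadic subintervals of length $h$ *cells*.

*Step 2: $z$ is constant on few groups.* On such a group, $\int|z-\tau|^2\ge c_0^2H^3/12$. By Proposition 4.2, there are at most $C_1A^{-3}\delta^{-1/2}$ of them.

*Step 3: Few cells are unresolved.* The folded scaling functions and the folded wavelets of levels below $L$ lie in $V_L$. If a cell $K$ is unresolved, some active wavelet of level $j\ge L$ must therefore meet $K$. After reflection, it is supported in the $2Rh$-neighborhood $K^*$ of $K$.

The corresponding coefficient of $f$ has modulus at most $C4^{-j}\le C\varepsilon^2\delta$, which is less than $\delta/2$ for small $\varepsilon$. As the constraint is active, the coefficient of $w$ has modulus at least $\delta/2$. Since $\psi$ has mean zero,

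$$\delta/2\le\|\psi\|_1\,h\,|Dw|(K^*).$$

The $K^*$ have bounded overlap and $\mathrm{TV}(w)\le C$. So at most $C_2h/\delta\le C_2\varepsilon\delta^{-1/2}$ cells are unresolved.

*Step 4: Counting.* The constants $C_1,C_2$ do not depend on $A$ or $\varepsilon$. Choose first $A$ large and then $\varepsilon$ small. Then at least half of the groups consist of resolved cells and carry a nonconstant $z$. By continuity, $z$ is nonconstant on some cell of each such group. By Corollary 3.1, that cell contains a step of length $\theta h$. ∎

Since $\|\cdot\|_1\le\|\cdot\|_2$ on $\Omega$, the $L^2$ error of every solution exceeds that of the standard decoder by a factor of at least $c\delta^{-1/6}$ for the 5/3 wavelet and $c\delta^{-1/4}$ for the 9/7 wavelet.

### 4.3 Variational image zooming

Let (Z) hold and let $h=2^{-L}$. As in [3, Section 4.4], the set $U_D$ consists of the images whose samples

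$$h^{-2}\iint\bar u(x,y)\,\phi(x/h-a)\,\phi(y/h-b)\,dx\,dy,\qquad a,b\in\mathbb Z,$$

agree with those of the source. There are finitely many distinct constraints. For a profile source, (S) follows from (4).

**Proposition 4.3.** *There are $C,h_0>0$, depending only on $\phi,k,m$, such that for $h\le h_0$, every source $u^\dagger\in\mathrm{BV}(\Omega,\mathbb R^m)$ and every solution $u$,*

$$\|u-u^\dagger\|_1\le C\max_{1\le i\le k}\frac{h^i}{\alpha_{k-i}}\ \mathrm{TGV}^k_\alpha(u^\dagger).$$

*Proof.* Put $n_0=2R+k+1$. First take mesh size $1$ and a square $G$ of $n_0\times n_0$ cells. It contains the supports of a $k\times k$ array of samples. These samples determine polynomials of degree less than $k$, because convolution with a kernel of integral one is a bijection on such polynomials.

If these samples of $v$ vanish, it follows that $\|\Pi v\|_{L^2(G)}\le C\|v-\Pi v\|_{L^2(G)}$. Apply (3) with unit weights and rescale to mesh size $h$. For any fields $v_0=v,v_1,\dots,v_k=0$ we obtain

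$$\|v\|_{L^1(G)}\le C\sum_{i=1}^kh^i\,|\mathcal Ev_{i-1}-v_i|(G).$$

Take $v=u-u^\dagger$ with optimal fields on $\Omega$, and sum over all such squares in $\Omega$. They have bounded overlap, and they cover $\Omega$ if $h\le1/n_0$. Finally use $\mathrm{TGV}^k_\alpha(v)\le2\,\mathrm{TGV}^k_\alpha(u^\dagger)$. ∎

**Theorem 4.3.** *Let (Z) and (N) hold, with $k$ and $\alpha$ fixed. For all sufficiently small $h$ and every solution $u$, the profile $Mu$ has at least $c/h$ disjoint steps of length $\theta h$ in $I$, and*

$$ch\le\|u-f\|_1\le Ch,\qquad\mathrm{TV}(u-f)\ge c.$$

*Proof.* Let $w=Mu$. Since $\eta$ is the restriction of an element of $V_L^m$, every cell of length $h$ is resolved. Suppose that $n_0$ consecutive cells in $I$ contain no step of length $\theta h$. By Corollary 3.1 and continuity, $z$ equals one unit vector $e$ on their union. By (6), $w$ is there a polynomial of degree less than $k$ plus a scalar function times $e$.

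The union contains the supports of $k+2$ consecutive samples

$$s_a=\int w(h(a+t))\phi(t)\,dt=\int f(h(a+t))\phi(t)\,dt.$$

For the first of these indices $a$, the forward differences $\Delta^ks_a$ and $\Delta^{k+1}s_a$ are both multiples of $e$. On the other hand,

$$h^{-i}\Delta^is_a=f^{(i)}(ha)+O(h),\qquad i=k,k+1,$$

uniformly on $I$. For small $h$, these two vectors are linearly independent, a contradiction.

Thus every $n_0$ consecutive cells in $I$ contain a step of length $\theta h$. Propositions 3.2 and 4.3 finish the proof. ∎

**Remark 4.1.** Condition (N) cannot be dropped. Take $m=k=1$, pixel averages and $f(x)=x$. Replacing $f$ by its mean on each of the two boundary cells gives a feasible profile of variation $1-h$. This is minimal, since the first and last averages differ by $1-h$. Its $L^1$ error is $h^2/2$.

The weights may also be adapted to the resolution. The next result quantifies the effect uniformly in both parameters. The sources are no longer restricted to profiles.

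**Theorem 4.4.** *Let (Z) hold, let $m\ge2$, and let $\alpha_{k-i}=\lambda^{i-1}$ with $0<\lambda\le1$. Let $\mathcal F$ be the set of $u^\dagger\in C^\infty(\overline\Omega,\mathbb R^m)$ with $\|\nabla^ku^\dagger\|_1\le1$, and let $\mathcal S(u^\dagger)$ be the set of solutions for the source $u^\dagger$. For $h\le h_0$,*

$$c\,h(h+\lambda)^{k-1}\le\sup_{u^\dagger\in\mathcal F}\inf_{u\in\mathcal S(u^\dagger)}\|u-u^\dagger\|_1\le\sup_{u^\dagger\in\mathcal F}\sup_{u\in\mathcal S(u^\dagger)}\|u-u^\dagger\|_1\le C\,h(h+\lambda)^{k-1},$$

*with constants depending only on $\phi,k,m$. For $k\ge2$, the worst error is therefore $O(h^k)$ if and only if $\lambda=O(h)$.*

*Proof.* Taking $u_i=\nabla^iu^\dagger$ for $i<k$ in (2) gives $\mathrm{TGV}^k_\alpha(u^\dagger)\le\lambda^{k-1}$. The upper bound follows from Proposition 4.3.

Fix $F\in C_c^\infty((0,1),\mathbb R^m)$ with $\|F^{(k)}\|_1=1$ that equals a nonzero multiple of $(\cos t,\sin t,0,\dots,0)$ on $[1/3,2/3]$. Then $f(x)=\lambda^{k-1}F(x/\lambda)$ belongs to $\mathcal F$, and $I=[\lambda/3,2\lambda/3]$ lies in $(0,\ell)$.

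Carry out the difference argument of Theorem 4.3 and apply Proposition 3.2 in the variable $t=x/\lambda$, after dividing by $\lambda^{k-1}$. The source becomes $F$ and the mesh size becomes $h/\lambda$, and no constant depends on $\lambda$. Hence there is $h_1>0$ such that, for $h\le h_1\lambda$, every solution satisfies

$$\|u-f\|_1\ge c\lambda^k(h/\lambda)=ch\lambda^{k-1}.$$

For $h>h_1\lambda$, fix $G\in C_c^\infty((0,1),\mathbb R^m)$ with $\|G^{(k)}\|_1=1$ that is orthogonal to the finite-dimensional space $V_0^m|_{(0,1)}$. The source $h^{k-1}G(x/h)$ lies in $\mathcal F$ and has the same samples as $0$. By Proposition 4.3, the only solution is $0$. Its error is $h^k\|G\|_1$. ∎

### 4.4 Staircasing away from the boundary

The strip $(0,\ell)$ served only to ensure (6). The following example shows that steps can occur throughout the image, however small $\ell$ is.

**Proposition 4.4.** *Let $k=2$ and $f(x)=(\cos\omega x,\sin\omega x,0)$, with $\omega\in2\pi\mathbb N$ and $\omega>2/\alpha_0$. Under (W) and (Z), respectively, the assertions on steps in Theorems 4.2 and 4.3 hold in every fixed subinterval of $(0,1)$ of positive length.*

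*Proof.* Put $\tau_1=f'/\omega$ and $\tau_2(x)=-\int_0^x\tau_1$. Then $|\tau_1|=1$, $\tau_2(0)=\tau_2(1)=0$ and $|\tau_2|\le2/\omega<\alpha_0$. For each $w_1\in\mathrm{BV}$,

$$\omega=\int\tau_1\cdot(f'-w_1)+\int\tau_2\cdot dDw_1\le\|f'-w_1\|_1+\alpha_0\|Dw_1\|_{\mathcal M}.$$

Thus $T(f)\ge\omega$. Along any sequence of profile solutions with $\delta\to0$ or $h\to0$, we have $w\to f$ in $L^1$, and so $\liminf T(w)\ge\omega$. By (5),

$$\omega\int z\cdot\tau_1=(\eta,f)\ge(\eta,w)=T(w).$$

Hence $\|z-\tau_1\|_2^2\le2-2\int z\cdot\tau_1\to0$, and $z_2\to\tau_2$ uniformly. Eventually $|z_2|<\alpha_0$ everywhere, so $\mu_2=0$ and (6) holds on $(0,1)$. The proofs of both theorems now apply with $\ell$ replaced by $1$. Any sufficiently short interval can serve as $I$. ∎

## 5 Conclusion

For fixed weights, the $L^1$ rates $\delta^{1/2}$ and $h$ that the wavelet models of [3] attain on BV cannot be improved, even for analytic color images and for any order of TGV. On non-degenerate color gradients, JPEG 2000 decompression by (1) is asymptotically less accurate than standard decoding. For zooming with geometrically scaled weights, order $k\ge2$ is recovered on $\mathcal F$ exactly when their length scale is at most a constant multiple of the pixel size.

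The lower bounds concern the continuous model and use sources that vary along one axis. For JPEG, we do not know whether the exponent $2/3$ is sharp or whether the bound holds for every solution.

## A A Bessel inequality

The following estimate is standard; compare [7, Section 3].

**Proposition A.1.** *If $\gamma\in\mathrm{BV}(\mathbb R)$ has compact support and mean zero, then $\sum_{j,a\in\mathbb Z}|(F,\gamma_{j,a})|^2\le C\|F\|_2^2$ for all $F\in L^2(\mathbb R)$.*

*Proof.* The assumptions give $|\hat\gamma(\xi)|\le C\min(|\xi|,|\xi|^{-1})$. Periodize in frequency and apply Parseval's identity. The Cauchy–Schwarz inequality, with the splitting $|\hat\gamma|=|\hat\gamma|^{3/4}|\hat\gamma|^{1/4}$, then yields

$$\sum_a|(F,\gamma_{j,a})|^2\le C\Big(\sup_\xi\sum_{n\in\mathbb Z}|\hat\gamma(\xi+2\pi n)|^{3/2}\Big)\int|\hat F(\xi)|^2\,|\hat\gamma(2^{-j}\xi)|^{1/2}\,d\xi.$$

The supremum is finite, and $\sum_j|\hat\gamma(2^{-j}\xi)|^{1/2}$ is bounded uniformly in $\xi$. Summing over $j$ proves the claim. ∎
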